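# Equivariant Graph Networks Need Quadratic Cost for Connectivity and Biconnectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

What does it cost a neural network to decide whether a graph is connected without ever breaking the symmetry between its vertices? Depth-first search finds components, cut vertices and bridges in linear time. Zhang, Luo, Wang and He asked whether equivariant graph neural networks can solve biconnectivity in $o(n^2)$ time on $n$-vertex graphs. We prove that they cannot, in a model of deterministic networks whose intermediate representations are all equivariant. The model allows unlimited depth, width, precision and tensor order, and adaptive sparsity. On graphs with $m=\Theta(n^{1+1/s})$ edges, for every fixed integer $s\ge1$, the optimal work for connectivity and for cut vertices is $\Theta(nm)$, and the optimal memory is $\Theta(n^2)$. Detecting a bridge still takes $\Omega(n^2)$ work on graphs with $O(n^{6/5})$ edges when the network may pool clusters and read out connected components. All bounds are unconditional.

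## 1 Introduction

Message-passing graph neural networks (GNNs) have linear cost per layer, but they cannot tell one long cycle from two short ones [17, 25]. Higher-order networks can, by keeping features for pairs or longer tuples of vertices. Sparse higher-order architectures try to retain this power while keeping only some of the tuples [16]. How few are enough?

Zhang et al. [26] made this question concrete through *biconnectivity*, the detection of cut vertices and bridges. They showed that several efficient architectures fail at it. Their successful methods cost $\Theta(nm)$ per iteration, or $\Theta(n^2)$ per iteration once all pairwise distances are known. They left open whether an equivariant GNN can solve the problem in $o(n^2)$ time.

The question needs a model. If only the output must be equivariant, then depth-first search [23] already qualifies. If arbitrary preprocessing is free, it can supply the answer. We therefore study networks built from the usual equivariant operations: gathering features, transforming them, and aggregating them over indices. Structural encodings must be computed by the same operations. We count rows of sparse tensors and place no limit on what a row's feature holds.

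This paper makes three contributions.

1. We determine the **work** needed for connectivity and cut vertices. It is $\Theta(nm)$ at every density $m=\Theta(n^{1+1/s})$, so searching from all vertices at once is optimal. Degree $O(\log n/\log\log n)$ already forces $\Omega(n^2)$ work.
2. We prove that $\Theta(n^2)$ **memory** is necessary and sufficient at the densities $n^{1+1/s}$. This bound counts only features passed between layers, so it holds however each layer is implemented.
3. We prove an $\Omega(n^2)$ work bound for bridges and cut vertices that survives **pooling and a connected-components primitive**. Equivariant biconnectivity therefore stays hard when connectivity is made easy.

## 2 Related work

**Expressivity of equivariant networks.** The closest work is that of Zhang et al. [26], whose negative results concern particular architectures. Our model is a sparse, adaptive form of the tensor language of Geerts and Reutter [8]. They bound expressivity by the number of indices and the summation depth. Luo et al. [15] relate arity and depth for $s$-$t$ connectivity. These measures do not exclude a deep higher-order network that touches few tuples.

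**Networks as distributed algorithms.** Loukas [14] derives depth-width tradeoffs for message passing from distributed computing. Sanford, Hsu and Telgarsky [20] and Sanford et al. [19] show that transformers with positional indices simulate massively parallel computation, and hence solve connectivity in logarithmic depth. Proposition 4 is a routine simulation of the same kind, included for contrast. Bögeholz et al. [5] use randomization to compute components with linear-size database tables.

**Choiceless computation and locality.** Our lower bounds build on three known techniques:

- the bijective games of Hella [10], as used in locality arguments for queries with aggregation [13];
- the covering argument of Angluin [2];
- the supports of Blass, Gurevich and Shelah [4], also used for symmetric circuits [1].

Our pooling operation is the set formation of [4], and Deep Weisfeiler Leman [9] is a related adaptive model. Connectivity is easy at the polynomial-time scale studied in those works. Leinders and Van den Bussche [12] prove that fixed relational-algebra expressions for division have quadratic intermediate results. Our programs have aggregation, unbounded length and adaptive control. The hard graphs are built from those of Praeger and Xu [18] and Benson [3].

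## 3 The cost of connectivity tasks for equivariant networks

A network manipulates *tables*, which are sparse tensors whose rows are tuples of vertices. It can transform features, join two tables, and aggregate over coordinates. It may choose each step after seeing global readouts of earlier steps. Its *work* is the total number of rows it creates. Appendix A gives the definitions, and Table 1 summarizes the results.

| Setting | Tasks | Edges | Lower bound | Upper bound |
|---|---|---|---|---|
| Work | connectivity, cut vertex | $\Theta(n^{1+1/s})$ | $\Omega(nm)$ | $O(nm)$ |
| Work | connectivity, cut vertex | $O(n\log n/\log\log n)$ | $\Omega(n^2)$ | $O(nm)$ |
| Work | connectivity, cut vertex | $O(n)$ | $\Omega(n^2/\log n)$ | $O(n^2)$ |
| Memory | connectivity, cut vertex | $\Theta(n^{1+1/s})$ | $\Omega(n^2)$ | $O(n^2)$ |
| Work, with pooling and components | cut vertex, bridge | $\Theta(n^{6/5})$ | $\Omega(n^2)$ | $O(nm)$ |

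*Table 1: Worst-case costs. Lower bounds hold for infinitely many $n$. For cut vertices and bridges they hold on connected inputs.*

### 3.1 Work

**Theorem 1** (Simplified version of Theorems 5 and 15). *For every $q\ge2$, deciding connectivity of $2q$-regular graphs requires $\Omega(nm/\log_q n)$ work. The same bound holds for detecting a cut vertex in connected graphs of average degree $\Theta(q)$. Conversely, $O(n(n+m))$ work suffices to decide connectivity and to find all cut vertices and bridges.*

In the hard graphs, a vertex is a word of $s$ letters written on consecutive positions of a ring. One graph uses one ring and the other uses two. Automorphisms can change the letters at each position independently, so a row that covers many positions forces many other rows into its table. A network within budget is confined to rows covering at most $2s$ positions. We show that such rows never reveal the number of rings, at any depth.

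### 3.2 Memory

A layer might be evaluated faster than its gather and scatter steps suggest, for example by fast matrix multiplication. We therefore also consider networks whose computation inside a layer is free. The *rank* of a layer is the number of nested index aggregations in it. Each layer of a message-passing network, an attention network, or a higher-order network of fixed order has constant rank.

**Theorem 2** (Simplified version of Theorems 6 and 15). *Fix $s\ge1$. A network with layers of bounded rank that decides connectivity, or detects cut vertices, on graphs with $O(n^{1+1/s})$ edges must pass a table with $\Omega(n^2)$ rows between two layers. Tables with $O(n^2)$ rows suffice.*

### 3.3 Pooling and connected components

The preceding bounds do not cover networks that replace sets of vertices by new nodes. They also derive the hardness of biconnectivity from that of connectivity. We address both points by adding two operations. The first creates nested clusters and merges equal ones. The second aggregates over the connected components of any graph the network has built.

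**Theorem 3** (Simplified version of Theorem 9). *With both operations, detecting a bridge or a cut vertex requires $\Omega(n^2)$ work on connected regular graphs with $O(n^{6/5})$ edges.*

The proof lifts the computation to the infinite regular tree. The main difficulty is that different clusters of the tree might become equal in the finite graph, which would expose a cycle cheaply. Lemma 14 rules this out.

The bound also applies to any encoding from which bridges can be read off. One example is the effective resistance of each edge, which equals one exactly on bridges.

### 3.4 Breaking the symmetry

**Proposition 4.** *Suppose the input features number the vertices by $1,\dots,n$ and the directed edges by $1,\dots,2m$, in any order. Then $O(\log n)$ steps and $O((n+m)\log n)$ work suffice for all three tasks, using $O(\log n)$-bit features.*

On the graphs of Theorem 1, equivariance therefore costs a factor of $n$, up to logarithms.

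## 4 Conclusion

For deterministic networks that are equivariant at every step, the answer to the question of Zhang et al. is negative. Adaptive sparsity, higher order and greater depth do not remove the quadratic cost, whereas an arbitrary numbering of the input does. The lower bounds do not apply to methods that break symmetry internally, such as random node features or tie-breaking by index.

Two quantitative gaps remain. When $m=O(n)$, our work bounds differ by a factor of $\log n$. With pooling, we obtain the quadratic bound at $n^{6/5}$ edges but not at every density $n^{1+\epsilon}$.

## A Theoretical preliminaries

### A.1 Equivariant networks

Input graphs $G=(V,E)$ are simple, undirected and unlabeled. Fix a set $F$ of features, independent of the graph, that contains the reals and is closed under finite tuples and finite multisets.

A *table* of arity $\ell\ge0$ is a partial function $T:V^\ell\to F$. Its *rows* are the tuples where it is defined, and we write $T(x)=\bot$ elsewhere. For a list $I$ of coordinates, $x_I$ is the corresponding subtuple. The input consists of the table of vertices and the table of directed edges, both with constant features.

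There are three instructions. In the first two, $\phi$ is an arbitrary function with values in $F\cup\{\bot\}$.

- **Map.** Give each row $x$ of $T$ the value $\phi(T(x),\mathrm{eq}(x))$, where $\mathrm{eq}(x)$ records which entries of $x$ are equal.
- **Join.** Choose lists $I,J$, each without repetition, that together cover the output coordinates. Give $x$ the value $\phi(T(x_I),T'(x_J))$ whenever $x_I$ is a row of $T$ and $x_J$ is a row of $T'$.
- **Reduce.** Given tables $T_1,\dots,T_j$ of equal arity and a list $I$, give $z$ the multiset of all pairs $(i,T_i(x))$ with $x$ a row of $T_i$ and $x_I=z$, provided this multiset is nonempty. Coordinates absent from $I$ are *dropped*.

**Definition.** An *equivariant network* is any rule that, given $n$ and the arity-zero tables computed so far, selects the next instruction or halts with an answer. Its *work* on $G$ is the total number of rows in all its tables.

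By induction, every table is invariant under the automorphisms of $G$.

A message-passing layer joins with the edge table and then reduces, for $O(n+m)$ work. A virtual node is a table of arity zero, and dense attention joins the vertex table with itself. Joins are charged only for surviving rows, so sparse attention gets its neighbor search for free.

**Definition.** A network has *layers of rank $t$* if its run is divided into consecutive blocks, called layers, with two properties:

1. Along every chain of table dependencies within a layer, at most $t$ coordinates are dropped in total.
2. At the end of a layer, some tables are *stored*. Later layers can use only the input tables and stored tables.

Its *memory* is the largest number of rows in a stored table.

A tensor-language expression of summation depth $t$ [8] is a layer of rank $t$. One evaluates it with dense intermediate tables and stores only its nonzero entries.

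### A.2 Connectivity tasks

A *cut vertex* or *bridge* is a vertex or edge whose deletion increases the number of components. A connected graph is *vertex-biconnected* if it has no cut vertex and *edge-biconnected* if it has no bridge.

A network *distinguishes* two graphs if it halts on them with different answers. Our lower bounds also apply to labeling cut vertices and bridges, since a global readout turns the labels into an answer.

## B Lower bounds on work and memory

### B.1 The hard graphs

Fix integers $q\ge2$, $s\ge1$ and $r\ge3s+1$. Define two sets of *positions*,
$$P^1=\mathbb Z_{2r},\qquad P^2=\mathbb Z_r\times\mathbb Z_2 .$$
In $P^2$, adding an integer affects only the first coordinate.

For $a\in\{1,2\}$, the graph $G^a$ has vertex set $P^a\times\mathbb Z_q^s$. The vertex $(p,w)$ *starts* at $p$ and has *window* $\{p,\dots,p+s-1\}$. It carries the letter $w[\alpha]$ at position $p+\alpha$, for $0\le\alpha<s$. Join $(p,w)$ to $(p+1,w')$ when their letters agree at every common position.

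Both graphs are $2q$-regular, with $n=2rq^s$ vertices and $m=qn$ edges. The graph $G^2$ is disconnected. The graph $G^1$ is connected, because a forward walk of at least $s$ steps can end in any word. It is also vertex-transitive, by the automorphisms in Lemma 7. Every finite connected graph has a non-cut vertex, so $G^1$ has no cut vertex and hence no bridge.

We may add to both graphs an *apex* adjacent to all other vertices. Both are then connected, and only the second has a cut vertex. The apex has an empty window and no start. In the next two statements, $n$ and $m$ are the sizes before adding it.

**Theorem 5** (Formal version of the lower bound in Theorem 1). *Let $r=3s+1$. Any equivariant network that distinguishes $G^1$ from $G^2$, with or without the apex, creates on one of them a table with at least*
$$2rq^{2s+1}=\frac{nm}{6s+2}$$
*rows.*

**Theorem 6** (Formal version of the lower bound in Theorem 2). *Let $t\ge1$ and $r=(2^t+1)s+1$. Any network with layers of rank $t$ that distinguishes $G^1$ from $G^2$, with or without the apex, has memory at least $2rq^{2s}=n^2/(2r)$ on one of them.*

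These statements give the first four rows of Table 1. Fixing $s$ and letting $q$ grow gives $m=\Theta(n^{1+1/s})$. In Theorem 5, taking $q=s$ gives degree $O(\log n/\log\log n)$ and work at least $n^2/7$. Taking $q=2$ gives degree four and work $\Omega(n^2/\log n)$. In general $s\le\log_q n$.

### B.2 Rows of small tables

Call a tuple *compact* if any two of its starts $p,p'$ satisfy $p'=p+\delta$ for some $|\delta|\le s$. Call it *light* if it is compact or has exactly two distinct starts. Both properties pass to subtuples.

**Lemma 7** (Small tables have restricted rows). *A table with fewer than $2rq^{2s}$ rows has only compact rows. A table with fewer than $2rq^{2s+1}$ rows has only light rows.*

*Proof.* Translating all starts by an element of the group $P^a$ is an automorphism. For any $c\in\mathbb Z_q^{P^a}$, adding $c_p$ to every letter at position $p$ is also an automorphism.

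Suppose the windows of a row cover $u\ge1$ positions. Its $2r$ translates have different starts in their first non-apex entry. Each translate has $q^u$ distinct images under letter additions. The table therefore has at least $2rq^u$ rows.

A non-compact tuple has two windows that neither meet nor contain consecutive positions, one from each. It thus covers at least $2s$ positions. If it is not light, it also has a third start. A window contained in the union of the first two must equal one of them, so the third window covers a further position. ∎

### B.3 Extending similar tuples

Let $x$ and $y$ be tuples of equal length over $G^1$ and $G^2$. Write their non-apex entries as $x_i=(p_i,w_i)$ and $y_i=(p'_i,w'_i)$. For $s\le D<r$, write $x\equiv_D y$ if the apex occupies the same coordinates in both, and all other coordinates $i,j$ satisfy:

1. For $|\delta|\le D$, we have $p_j=p_i+\delta$ if and only if $p'_j=p'_i+\delta$.
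2. Whenever $p_i+\alpha=p_j+\beta$ with $0\le\alpha,\beta<s$, we have $w_i[\alpha]=w_j[\beta]$ if and only if $w'_i[\alpha]=w'_j[\beta]$.

This relation passes to subtuples and to smaller $D\ge s$. It preserves equalities between entries, adjacency, compactness and lightness. Moreover,
$$x\text{ compact and }x\equiv_s y\quad\Longrightarrow\quad x\equiv_D y\ \text{ for all } s\le D<r-s.\tag{1}$$
Indeed, each pair of starts has the same offset $\delta_0\in[-s,s]$ in both tuples. No other $\delta\in[-D,D]$ is congruent to $\delta_0$ modulo $r$ or $2r$.

**Lemma 8** (Extension).

*(a) If $s\le D<r/2$ and $x\equiv_{2D}y$, there is a bijection $f:V(G^1)\to V(G^2)$ with $(x,v)\equiv_D(y,f(v))$ for all $v$.*

*(b) If $x$ is light and $x\equiv_s y$, there is a bijection $f$ from $\{v:(x,v)\text{ is light}\}$ to $\{v:(y,v)\text{ is light}\}$ with $(x,v)\equiv_s(y,f(v))$.*

*Proof.* For (a), we first match positions. Set $g(p_i+\delta)=p'_i+\delta$ for $|\delta|\le D$. This is well defined and injective, because offsets up to $2D$ agree. Since $|P^1|=|P^2|$, we can extend $g$ to a bijection. It satisfies
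$$p=p_i+\delta\iff g(p)=p'_i+\delta\qquad(|\delta|\le D).\tag{2}$$

Next we match letters. Fix $p$ and $0\le\alpha<s$. By (2), the pairs $(i,\beta)$ with $p_i+\beta=p+\alpha$ are exactly those with $p'_i+\beta=g(p)+\alpha$. Over these pairs, condition 2 makes $w_i[\beta]\mapsto w'_i[\beta]$ a well-defined injection. Extend it to a permutation $\sigma_{p,\alpha}$ of $\mathbb Z_q$. Let $f$ send the apex to the apex, and put
$$f(p,w)=\bigl(g(p),\ (\sigma_{p,\alpha}(w[\alpha]))_{0\le\alpha<s}\bigr).$$
This is a bijection. Condition 1 for the extended tuples follows from (2), and condition 2 follows from the choice of the permutations.

For (b), first let $x$ be compact. Then $x\equiv_{2s}y$ by (1). Apply (a) with $D=s$, and restrict the bijection to light extensions.

Now let $x$ be light but not compact. Then $(x,v)$ is light exactly when $v$ is the apex or starts at one of the two starts of $x$. The same holds for $y$. The map $g(p_i)=p'_i$ on these two starts satisfies (2) with $D=s$. The letter construction above then gives $f$. ∎

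Call tables $T^1$ on $G^1$ and $T^2$ on $G^2$ *$D$-matched* if $x\equiv_D y$ implies $T^1(x)=T^2(y)$, including when the value is $\bot$. Three facts are immediate:

- The input tables are $s$-matched.
- Map and Join preserve being $D$-matched.
- Matched tables of arity zero are equal.

As long as all tables are matched, the two runs therefore select the same instructions and give the same answer.

### B.4 Proof of Theorem 5

Suppose every table in both runs has fewer than $2rq^{2s+1}$ rows. By Lemma 7, all rows are light. We show by induction that all tables are $s$-matched. Only Reduce needs an argument.

Let $z\equiv_s z'$. If $z$ is not light, neither is $z'$, and both outputs are $\bot$. Otherwise, apply Lemma 8(b) once for each dropped coordinate. This gives a bijection between the light $x$ with $x_I=z$ and the light $y$ with $y_I=z'$, under which $x\equiv_s y$. The operand tables are $s$-matched and have only light rows, so the two multisets agree.

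The network thus gives the same answer on both graphs. ∎

The proof is unchanged if Join takes any number of tables and is charged only for its output. The bound therefore survives a primitive that lists all copies of a chosen motif.

### B.5 Proof of Theorem 6

Suppose every stored table in both runs has fewer than $2rq^{2s}$ rows. By Lemma 7, all stored rows are compact. We show by induction over layers that stored tables are $s$-matched.

By Lemma 8(a), a Reduce that drops $j$ coordinates turns $D$-matched tables into $2^jD$-matched tables, provided $2^jD<r$. Within a layer, a table whose dependency chains drop at most $j\le t$ coordinates is therefore $2^js$-matched. In particular, every newly stored table is $2^ts$-matched.

Let $x\equiv_s y$. If $x$ is compact, then (1) gives $x\equiv_{2^ts}y$, so the stored values agree. Otherwise neither tuple is compact, and both values are $\bot$. This completes the induction, so the network does not distinguish the graphs. ∎

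## C Lower bound with pooling and connected components

### C.1 The extended model and the hard graphs

An *object* is a vertex, a nonempty finite tuple of objects, or a nonempty finite set of objects. Tables remain finite, but the entries of their rows may now be arbitrary objects. An *extended network* has two more instructions.

- **Pool.** Choose a table $T$ and nonempty lists $I,J$. For each $z$ occurring as $x_I$ in a row $x$, form the cluster $c_z=\{x_J: x\text{ a row of }T,\ x_I=z\}$. Output the rows $(z,c_z)$ with a constant feature. Equal clusters are the same object.
- **Components.** View a table of arity two as an undirected graph on the objects occurring in it. Give each such object the multiset of features of all rows in its component.

Work still counts rows, so a cluster of any size occupies a single entry. Connectivity now takes $O(n+m)$ work.

**Theorem 9** (Formal version of Theorem 3). *Let $q\ge32$ be a power of two. There are two connected $(q+1)$-regular graphs on $n=4(q^6-1)/(q-1)-2$ vertices, one with a bridge and a cut vertex and the other with neither. Any extended network that distinguishes them creates, on one of them, a table with at least $n(q-9)^5/10!=\Omega(n^2)$ rows.*

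We derive this from a statement about girth.

**Proposition 10** (High girth is costly to see through). *Let $k\ge2$ and $d\ge4k$. Let $G,G'$ be connected, non-bipartite, $d$-regular graphs on $n$ vertices, both of girth at least $2k+1$. Any extended network that distinguishes them creates, on one of them, a table with at least*
$$B=\frac{n(d-2k)^k}{(2k)!}$$
*rows.*

*Proof of Theorem 9.* Put $d=q+1$. Let $X$ be the incidence graph of a generalized hexagon of order $(q,q)$, which exists for every prime power $q$ [3]. It is a bipartite distance-regular graph of degree $d$ and girth 12, with $2(q^6-1)/(q-1)$ vertices. A distance-regular graph of degree $d>2$ is $d$-connected [6].

Delete one vertex of $X$ to obtain a 2-connected graph $Y$. Let $u_1,\dots,u_d$ be the neighbors of the deleted vertex. Every path in $Y$ between two of them has even length at least 10. Take a second copy $Y'$, with corresponding vertices $u'_i$. Recall that $d$ is odd.

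- Form $G$ by adding the edge $u_1u'_1$, and the edges $u_{2i}u_{2i+1}$ and $u'_{2i}u'_{2i+1}$ for $1\le i\le(d-1)/2$.
- Form $G'$ from $G$ by replacing $u_2u_3$ and $u'_2u'_3$ with $u_2u'_2$ and $u_3u'_3$.

Both graphs are connected and $d$-regular. In each, the added edges form a matching. A cycle using an added edge therefore contains a path in one copy of $Y$ between two distinct neighbors of the deleted vertex. Hence both graphs have girth at least 11. Both have an odd cycle through $u_4u_5$.

In $G$, the edge $u_1u'_1$ is a bridge and its endpoints are cut vertices. The graph $G'$ contains two 2-connected halves joined by three disjoint edges, so it is 2-connected. Apply Proposition 10 with $k=5$. ∎

### C.2 Supports in the regular tree

Fix $G$ as in Proposition 10. Let $\mathbb T$ be the infinite $d$-regular tree and $A$ its automorphism group. Let $\pi:\mathbb T\to G$ be the universal covering and $\Gamma\le A$ its deck group. We use the following standard facts [11, 21].

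- The group $\Gamma$ is free, and its orbits on vertices are the fibers of $\pi$.
- By the girth assumption, every $\gamma\in\Gamma\setminus\{1\}$ moves every vertex a distance of at least $2k+1$.
- Since $G$ has an odd cycle, some element of $\Gamma$ exchanges the two color classes of $\mathbb T$.

Both $\pi$ and the action of $A$ extend recursively to objects. The group $\Gamma$ acts freely on objects. Indeed, an element fixing an object permutes the finitely many vertices occurring in it. Some positive power then fixes a vertex and is trivial, and $\Gamma$ has no torsion.

For a finite subtree $S$, let $\mathrm{Fix}(S)$ be its pointwise stabilizer in $A$, and let $|S|$ be its number of vertices.

**Lemma 11** (Generation). *Let $S_1,S_2$ be finite subtrees with $S=S_1\cap S_2$ nonempty. If every vertex of $S$ has a neighbor outside $S_1\cup S_2$, then $\mathrm{Fix}(S_1)$ and $\mathrm{Fix}(S_2)$ generate $\mathrm{Fix}(S)$.*

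*Proof.* Call the components of $\mathbb T-S$ *branches*. If a branch meets $S_i$, its vertex adjacent to $S$ lies in $S_i$. So no branch meets both $S_1$ and $S_2$. At each vertex of $S$, choose a branch that meets neither.

The group $\mathrm{Fix}(S)$ is generated by automorphisms acting inside a single branch, together with swaps of a branch and the chosen branch at the same vertex. Each generator fixes $S_1$ or $S_2$ pointwise. ∎

A *support* of an object $x$ is a nonempty subtree $S$ with $|S|\le2k$ such that $\mathrm{Fix}(S)$ fixes $x$.

**Lemma 12** (Least supports). *An object $x$ with a support has a least support $S(x)$ under inclusion.*

*Proof.* Let $S_1,S_2$ be supports. Each vertex of $S_i$ has at least two neighbors outside $S_i$. Swapping branches shows that every vertex or edge preserved by $\mathrm{Fix}(S_i)$ lies in $S_i$.

The stabilizer of $x$ preserves the center of the finite subtree spanned by the vertices occurring in $x$. This center is a vertex or an edge, so it lies in both supports. Since $|S_1\cup S_2|<4k\le d$, Lemma 11 shows that $S_1\cap S_2$ is a support. ∎

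It follows that $S(gx)=gS(x)$ for $g\in A$. Also, if the stabilizer of $x$ fixes $y$, then $S(y)\subseteq S(x)$. This applies to the entries and nonempty subtuples of a tuple.

**Lemma 13** (Orbit counts). *If $|S(x)|=\sigma$, the orbit $Ax$ consists of exactly $n\,c(x)$ orbits of $\Gamma$. The number $c(x)$ does not depend on $G$, and $c(x)\ge(d-2k)^{\sigma-1}/\sigma!$.*

*Proof.* Put $S=S(x)$. Let $e$ be the number of embeddings of $S$ in $\mathbb T$ that send a chosen vertex to a prescribed vertex. Placing the remaining vertices one at a time gives $e\ge(d-2k)^{\sigma-1}$. The embeddings of $S$ form $ne$ orbits of $\Gamma$.

Every embedding is the restriction of some $g\in A$. The map $g|_S\mapsto gx$ is well defined, commutes with $\Gamma$, and is $h$-to-one onto $Ax$, where $h=[\mathrm{Stab}(x):\mathrm{Fix}(S)]$. The stabilizer of $x$ permutes $S$, so $h\le\sigma!$. Since $\Gamma$ acts freely on both sides, $c(x)=e/h$. ∎

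### C.3 Clusters do not collide

Call an object *small* if it has a support with at most $k$ vertices. Define *tame* objects recursively:

- Every vertex is tame.
- A tuple is tame if it is small and its entries are tame.
- A set $x$ is tame if every $c\in x$ is tame and every pair $(x,c)$ with $c\in x$ is small.

Tame objects are small, and tameness is invariant under $A$. Nonempty subtuples of tame tuples are tame.

**Lemma 14** (No collisions). *If $x,y$ are tame and $\pi x=\pi y$, then $y\in\Gamma x$.*

*Proof.* We use induction on nesting depth. The statement holds for vertices.

*Tuples.* By induction, $y_i=\gamma_ix_i$ for some $\gamma_i\in\Gamma$. Translate $y$ so that $\gamma_1=1$. Take $a\in S(x_1)$ and $b\in S(x_i)$. Then $a,b\in S(x)$ and $a,\gamma_ib\in S(y)$. So $\gamma_i$ moves $b$ by at most $2k-2$, which forces $\gamma_i=1$.

*Sets.* By induction, every element of $x$ has a $\Gamma$-translate in $y$, and conversely. The vertex sets
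$$U_x=\bigcup_{c\in x}S(c),\qquad U_y=\bigcup_{c\in y}S(c)$$
therefore have the same image in $G$.

**Claim.** *The sets $\pi S(x)$ and $\pi S(y)$ intersect.*

Let $j$ be the largest distance from a vertex of $U_x$ to $S(x)$, or from a vertex of $U_y$ to $S(y)$. Tameness gives $j\le k-1$. By symmetry, assume the maximum is attained by $b\in U_x$. Let $a$ be the vertex of $S(x)$ nearest to $b$. Put $W=\pi S(y)$, so $|W|\le k$. Every vertex of $\pi U_x=\pi U_y$ is within distance $j$ of $W$.

Let $Z_i$ be the set of vertices at distance $i$ from $S(x)$ whose nearest vertex in $S(x)$ is $a$. The group $\mathrm{Fix}(S(x))$ preserves $U_x$ and is transitive on $Z_j$, so $Z_j\subseteq U_x$. We show by downward induction that every vertex of $\pi Z_i$ is within distance $i$ of $W$. This holds for $i=j$.

Suppose it holds for some $i\ge1$, and let $p\in Z_{i-1}$. The vertex $p$ has more than $k$ neighbors in $Z_i$, and their images in $G$ are distinct. Two of these images are within distance $i$ of the same $w\in W$. If $\mathrm{dist}(\pi p,w)\ge i$, their shortest paths to $w$ avoid $\pi p$. Then $G$ has a cycle of length at most $2i+2\le2k$, contradicting its girth. So $\mathrm{dist}(\pi p,w)\le i-1$.

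At $i=0$ we obtain $\pi a\in W$, which proves the claim.

Now translate $y$ by an element of $\Gamma$ so that $S(x)$ and $S(y)$ share a vertex $a$. Let $c\in x$, choose $\gamma\in\Gamma$ with $\gamma c\in y$, and take $b\in S(c)$. The pairs $(x,c)$ and $(y,\gamma c)$ are small, so both $b$ and $\gamma b$ are within distance $k-1$ of $a$. Hence $\gamma=1$ and $c\in y$. Thus $x\subseteq y$, and by symmetry $x=y$. ∎

### C.4 Proof of Proposition 10

Suppose every table in both runs has fewer than $B$ rows. We prove by induction that the runs select the same instructions, that their arity-zero tables agree, and that each table of positive arity has a *common lift*.

A common lift is an $A$-invariant, possibly infinite table $\tilde T$ over $\mathbb T$, with tame rows, that projects to the tables in both graphs. Thus the table in $G$ consists of the rows $\pi x$ with features $\tilde T(x)$, and likewise in $G'$. By Lemma 14, its rows in $G$ correspond bijectively to the $\Gamma$-orbits of rows of $\tilde T$. In particular, $\tilde T$ has finitely many $A$-orbits of rows.

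The input tables lift to the vertices and directed edges of $\mathbb T$. For each instruction below, the new lift is defined without reference to $G$. We verify that it projects correctly to $G$, and the same argument applies to $G'$.

**Map.** Suppose two entries of a tame tuple $x$ have the same image. By Lemma 14 they differ by some $\gamma\in\Gamma$. This $\gamma$ moves a vertex of $S(x)$ into $S(x)$, so it is trivial. Hence $\mathrm{eq}(\pi x)=\mathrm{eq}(x)$, and Map commutes with projection.

**Reduce.** If $I$ is empty, Lemma 13 shows that each feature has the same multiplicity in both graphs.

Otherwise, for tame $z$, projection is a bijection
$$\{x\text{ a row of }\tilde T: x_I=z\}\longrightarrow\{\xi\text{ a row of }T:\xi_I=\pi z\}.\tag{3}$$
For surjectivity, lift $\xi$ and use Lemma 14 to translate its $I$-part to $z$. For injectivity, two rows with the same image differ by an element of $\Gamma$ that fixes $z$, and this element is trivial. So Reduce commutes with projection, and its rows are tame.

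**Pool.** By (3), the lifted cluster $c_z$ is finite and $\pi c_z=c_{\pi z}$. For a row $x$ with $x_I=z$, the stabilizer of $x$ fixes the pair $(c_z,x_J)$. So $c_z$ is tame. The stabilizer of $z$ fixes $(z,c_z)$, so the output rows are tame.

**Join with a shared coordinate.** Join the two lifts. Every output row in $G$ has a lift: lift its two parts, and use Lemma 14 to translate one until the shared subtuples agree. If two lifted rows have the same image, their $I$-parts and $J$-parts differ by elements $\gamma$ and $\gamma'$ of $\Gamma$. These agree on a shared entry, so $\gamma=\gamma'$. Output rows in $G$ thus correspond bijectively to $\Gamma$-orbits of lifted rows.

For a lifted row $x$, the supports $S(x_I)$ and $S(x_J)$ both contain the least support of a shared entry. Their union is a support of $x$ with at most $2k-1$ vertices. If $|S(x)|>k$, Lemma 13 would give at least $B$ output rows. So $x$ is small, and hence tame.

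**Join without a shared coordinate.** If an operand has arity zero, the instruction only changes features, deletes rows and reorders coordinates, in the same way in both graphs.

Otherwise, by Lemma 13, every feature occurring in an operand occurs on at least $n/k!$ rows. A nonempty output would have at least $n^2/(k!)^2$ rows. The girth gives $n\ge(d-1)^k$, so this number is at least $B$. The output is therefore empty in both graphs.

**Components.** The lifted table defines an $A$-invariant graph on tame objects. By Lemma 14, the graph built in $G$ is its quotient by $\Gamma$. Paths lift by (3), so every component in $G$ is the image of a lifted component $C$.

Suppose $C$ is finite. No nontrivial element of $\Gamma$ preserves it, since a finite set of objects is itself an object. Projection is then injective on its objects and rows. The readout is the multiset of features in $C$.

Suppose $C$ is infinite, and let $H\le A$ be its setwise stabilizer. Then $H$ contains $\mathrm{Fix}(S(o))$ for each object $o\in C$. Only finitely many $A$-orbits occur, and each has finitely many objects with a given least support. So two objects of $C$ have least supports $S,S'$ at distance at least three.

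Let $a$ be an interior vertex of the path from $S$ to $S'$. Lemma 11, applied to the subtrees spanned by $S\cup\{a\}$ and $S'\cup\{a\}$, gives $\mathrm{Fix}(\{a\})\le H$. Thus $H$ contains the stabilizers of two adjacent vertices. The group they generate is transitive on each color class and contains a full vertex stabilizer. It is therefore the whole color-preserving subgroup of $A$.

Since $\Gamma$ contains a color-exchanging element, $\Gamma H=A$. Hence $\pi C=\pi(AC)$. The rows in $AC$ form a union of $A$-orbits, so Lemma 13 determines the readout independently of $G$. In both cases the readout is $A$-invariant and gives a common lift.

This completes the induction. The two runs give the same answer. ∎

## D Upper bounds

### D.1 An optimal equivariant network

**Theorem 15** (Formal version of the upper bounds in Theorems 1 and 2). *An equivariant network decides connectivity and labels all cut vertices and bridges with $O(n(n+m))$ work. The same tasks can be solved with layers of constant rank and $O(n^2)$ memory.*

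*Proof.* **Distances.** Let $L_i$ be the table of pairs $(a,u)$ at distance $i$. To obtain $L_{i+1}$, join $L_i$ with the edge table, reduce to the two endpoints, and remove the rows of $L_i$ and $L_{i-1}$. Removal is a Reduce of three tables followed by a Map. Stop when a level is empty. Each pair of a root and a directed edge is processed once, so the work is $O(n(n+m))$. The graph is connected exactly when $n^2$ pairs are reached.

**First steps.** For an edge $av$, let $D_{a,v}$ be the set of vertices $u\ne a$ in the component of $a$ such that every shortest $a$–$u$ path begins with $av$. For fixed $a$ these sets are disjoint. So the table of triples $(a,v,u)$ with $u\in D_{a,v}$ has at most $n^2$ rows.

We compute this table level by level, starting from $v\in D_{a,v}$. A vertex at distance $i+1\ge2$ from $a$ belongs to $D_{a,v}$ exactly when all its neighbors at distance $i$ do. This is a comparison of two counts, each obtained by a join with the edge table. The total work is again $O(n(n+m))$.

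**Bridges.** The edge $av$ is a bridge exactly when it is the only edge leaving $D_{a,v}$. Indeed, if it is a bridge, then $D_{a,v}$ is the side containing $v$. The converse is immediate. The number of leaving edges is the degree sum of $D_{a,v}$ minus twice its number of internal edges. All these counts take $O(n(n+m))$ work.

**Cut vertices.** Every vertex of the component of $a$ that lies outside $D_{a,v}$ is reachable from $a$ in $G-v$. Run breadth-first search inside $D_{a,v}\setminus\{v\}$, starting from all its vertices that have a neighbor outside $D_{a,v}$. This reaches exactly those vertices of $D_{a,v}\setminus\{v\}$ that are connected to $a$ in $G-v$. So $v$ is a cut vertex exactly when the search misses a vertex.

Run all these searches together, as in the first step. For fixed $a$ they explore disjoint sets, so the total work is $O(n(n+m))$.

**Memory.** Each search step uses a bounded number of instructions of bounded arity. Make each step a layer, and recompute joins with the edge table inside it. Every stored table then has $O(n^2)$ rows. ∎

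### D.2 Proof of Proposition 4

On a concurrent-read, concurrent-write PRAM with $O(n+m)$ processors and memory cells, one can sort the edges [7], find connected components [22], and find biconnected components [24] in $O(\log n)$ steps. A cut vertex is a vertex in more than one biconnected component, and a bridge is a biconnected component with one edge.

Represent processors and cells by the rows of a constant number of copies of the input tables. The given numbering supplies their addresses, and their features hold their $O(\log n)$-bit contents.

A read is a Join that keeps the processor-cell pairs with matching addresses, followed by a Reduce onto processors. This Join is an array lookup, with one output row per processor. A write uses the same Join, followed by a Reduce onto cells and a Map that selects the lowest-numbered writer. Each PRAM step therefore takes a constant number of instructions and $O(n+m)$ work. ∎
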